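# LOWERING THE BICRITICAL INEQUALITIES OF $b$-MATCHING POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal totally dual integral system for the $b$-matching polytope contains redundant inequalities, which come from $b$-bicritical subgraphs. We determine the $b$-bicritical graphs whose inequality can be lowered by one, in every graph containing them, without creating a fractional vertex. For triangles we prove more. The capacitated $b$-matching polytope of a simple graph remains integral when integer upper bounds are imposed on any family of triangles, provided that each bound is at least an explicit threshold. Total dual integrality is also preserved, and the threshold is best possible apart from zero and vacuous bounds. When there are no edge capacities, we find the minimal defining system and the minimal totally dual integral system of the resulting polytope.

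**1. Introduction.** A full-dimensional integral polytope has a unique minimal totally dual integral defining system with integer left-hand sides (Schrijver [13]), called its *Schrijver system*. Cook and Pulleyblank [3] compared this system with the facet system for several kinds of matchings. For $b$-matchings the difference consists of inequalities
$$x(EH)\le b(VH)/2, \tag{1.1}$$
where $H$ is a $b$-bicritical subgraph. These inequalities cut nothing off. They are needed only to make the dual variables integral.

The triangle with $b\equiv2$ appears in [3] in two roles. In §2 it supplies the smallest inequality of type (1.1), namely $x(T)\le3$. In §5 the same left-hand side, now bounded by 2, defines the triangle-free 2-matchings of Cornuéjols and Pulleyblank [4], and the smaller polytope is again integral. This suggests a question which does not seem to have been considered. *Which of the inequalities* (1.1) *can be lowered without losing integrality?*

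In §3 we answer this for one inequality, lowered by one, in the absence of capacities. Integrality is retained in every graph containing $H$ if and only if every perfect $b$-matching of $H$, viewed as a multigraph, is connected and has no bipartite 2-edge-connected component.

In §4 we show that triangle inequalities can be lowered simultaneously, often by more than one, and in the presence of edge capacities $c$. Define the *threshold* of a triangle $T$ by
$$\theta(T)=\max\big(\{b_v: v\in VT\}\cup\{b_u+b_v-c_{uv}: uv\in T\}\big). \tag{1.2}$$
In a simple graph, any collection of integer bounds $x(T)\le\rho_T$ with $\rho_T\ge\theta(T)$ preserves both integrality and total dual integrality. The triangles may overlap arbitrarily, and they give rise to no new inequalities in combination with the blossoms. On the other hand, every positive, nonvacuous bound below the threshold creates a fractional vertex in some graph. In §5 we find both minimal systems when there are no capacities. This gives a common generalisation of Theorems 2.6, 2.7, 5.2 and 5.3 of [3] for simple graphs.

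The closest earlier result is that of Cornuéjols and Pulleyblank [4], which is the uncapacitated case $b\equiv\rho\equiv2$ of §4. Pap [10] extended it to other forbidden odd circuits in 2-matchings, and Takazawa [15] placed it in a framework of excluded factors in bipartite graphs. The uncapacitated 2-matching polytope has no blossom facets, so their interaction with triangles does not arise there. Splitting nodes does not reduce our setting to that one, since it turns a triangle into a complete tripartite graph.

Triangle-free *simple* 2-matchings are studied by Hartvigsen and Li [7], by Kobayashi [8], and in the recent preprint [16]. There the bound is 2 and the threshold is 3, so our integrality theorem does not apply. Indeed, further inequalities are needed [8, Example 1].

Our proof in §4 takes the idea of shrinking a triangle from [4]. Induction on a tight constraint at a vertex goes back to the proofs of Edmonds' theorem in [1, 14], and is applied to edge-disjoint triangles in [8].

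We use the notation of [3]. A graph $G$ has node set $VG$ and edge set $EG$. The sets $\gamma(S)$ and $\delta(S)$ consist of the edges with two ends, and with exactly one end, in $S$. A *triangle* is the edge set $T$ of a circuit of length three, and $VT$ is its node set. For a vector $x$ on the edges, $x(A)=\sum_{e\in A}x_e$, the *size* of $x$ is $x(EG)$, and $\deg x$ is the vector of weighted degrees. Incidence vectors are denoted by $\chi$. We abbreviate "totally dual integral" to TDI, and regard the empty polytope as integral.

**2. $b$-matchings and their linear systems.** Let $b$ be a positive integer vector on $VG$, and let each edge have a capacity $c_e$ which is a positive integer or $\infty$. A *$(b,c)$-matching* is an integer vector $x$ with $0\le x\le c$ and $\deg x\le b$. It is *perfect* if $\deg x=b$. The convex hull of the $(b,c)$-matchings is $P(G,b,c)$. When $c\equiv\infty$ we speak of $b$-matchings and write $P(G,b)$.

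A connected graph with at least three nodes is *$b$-critical* if, for each node $v$, it has a $b$-matching with degree vector $b-\chi_v$. It is *$b$-bicritical* if the same holds with $b-2\chi_v$. Neither kind of graph is bipartite, and in the second kind $b\ge2$.

Let $\mathscr S$ be the family of sets $S\subseteq VG$ for which either

- $G[S]$ is $b$-critical and has no cutnode $v$ with $b_v=1$, or
- $G[S]$ is $b$-bicritical and $b_v\ge2$ for each node $v$ adjacent to $S$.

Write $N(v)$ for the set of neighbours of $v$. Let $V''$ consist of the nodes $v$ such that $b(N(v))\ge b_v+2$, or $b(N(v))=b_v+1$ and $\gamma(N(v))=\emptyset$, or $v$ lies in a two-node component on which $b$ is constant. The following is due to Pulleyblank [11, 12] and Cook [2]; see [3, Theorems 2.6 and 2.7].

THEOREM 2.1. *The Schrijver system for $P(G,b)$ is*
$$x\ge0,\qquad x(\delta(v))\le b_v\quad(v\in V''),\qquad x(\gamma(S))\le\lfloor b(S)/2\rfloor\quad(S\in\mathscr S). \tag{2.1}$$
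*The members that do not induce facets are those with $S\in\mathscr S$ and $b(S)$ even.*

Let $I$ be a finite set of nonnegative integer vectors which contains the unit vectors and is closed under decreasing coordinates. The *rank* of a set $A$ of coordinates is $r(A)=\max\{x(A):x\in I\}$. The set $A$ is *closed* if adding any element raises its rank. It is *separable* if it is the union of two nonempty sets whose ranks sum to $r(A)$. We use [3, Lemma 2.5] in the following form.

LEMMA 2.2. *Suppose that the convex hull of $I$ has a TDI defining system consisting of $x\ge0$ and inequalities with 0–1 left-hand sides. Then its Schrijver system consists of $x\ge0$ and the inequalities $x(A)\le r(A)$ for the nonempty closed nonseparable sets $A$.*

Shrinking leads to *extended graphs*. These may have parallel edges, loops, which count twice in the degree, and *half-edges*, which have only one end. We also allow $b_v=0$ in an extended graph. The next theorem is due to Edmonds and Johnson [5]; see also [1].

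THEOREM 2.3. *In an extended graph, the convex hull of the perfect $(b,c)$-matchings is defined by $0\le x\le c$, $\deg x=b$, and the blossom inequalities*
$$x(\delta(S)-J)+c(J)-x(J)\ge1 \tag{2.2}$$
*for all $S\subseteq VG$ and $J\subseteq\delta(S)$ such that $b(S)+c(J)$ is finite and odd.*

Attaching an uncapacitated half-edge to each node, to carry its unused degree, identifies $P(G,b,c)$ with a polytope of this kind. Integer points correspond under this identification.

We close the section with two lemmas, both proved by standard arguments.

LEMMA 2.4. *Let $d$ be an integer vector on an extended graph with $\deg d=0$. Then $d$ is a sum of integer vectors $d^i$ with $\deg d^i=0$, such that each nonzero $d^i_e$ has the sign of $d_e$, and the absolute values of each $d^i$ on the half-edges sum to at most 2.*

PROOF. Take $|d_e|$ copies of each edge $e$, signed as $d_e$. At each node, pair the positive ends with the negative ends. This links the copies into closed trails, and trails which begin and end with half-edges. Their signed incidence vectors are the $d^i$. ∎

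LEMMA 2.5. *Let a TDI system define an integral polytope $R$. Let $a$ be an integer vector and $\rho$ an integer such that $R\cap\{ax=\rho\}$ and $R\cap\{ax=\rho+1\}$ are integral. Then the system remains TDI when $ax\le\rho$ is added.*

PROOF. Assume that the new system is feasible, and let $w$ be an integer objective. If some maximiser of $wx$ over $R$ satisfies $ax\le\rho$, give the new inequality multiplier zero.

Otherwise let $\psi(s)=\max\{wx:x\in R,\ ax=s\}$. This function is concave, and its breakpoints are integers because $R$ is integral. Its domain contains $[\rho,\rho+1]$, and the new optimal value is $\psi(\rho)$. By hypothesis the positive slope $\mu=\psi(\rho+1)-\psi(\rho)$ is an integer. Concavity gives
$$\max\{(w-\mu a)x:x\in R\}=\psi(\rho)-\mu\rho .$$
Take an integer optimal dual solution for $w-\mu a$ in the old system, and give the new inequality multiplier $\mu$. ∎

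**3. Lowering one bicritical inequality.** Regard a perfect $b$-matching $x$ of $H$ as the multigraph on $VH$ with $x_e$ copies of each edge $e$. The *pieces* of $x$ are the components that remain when the bridges of this multigraph are deleted. Each piece is 2-edge-connected or a single node, and a single node counts as bipartite.

Our fractional vertices all come from one construction. To add a *link* $uv$ to a graph, where $u=v$ is allowed, add two nodes $p,q$ with $b_p=b_q=2$ and three uncapacitated edges $up,pq,qv$. A perfect $b$-matching gives these edges values $g,\,2-g,\,g$. We call $g$ the *value* of the link.

THEOREM 3.1. *For a $b$-bicritical graph $H$ the following are equivalent.*

(i) *For every graph $G$ containing $H$ as a subgraph and every extension of $b$ to $VG$, the polytope*
$$P(G,b)\cap\{x:\ x(EH)\le b(VH)/2-1\} \tag{3.1}$$
*is integral.*

(ii) *Every perfect $b$-matching of $H$ is connected and has no bipartite piece.*

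*If* (ii) *holds, adding the lowered inequality to any TDI defining system for $P(G,b)$ gives a TDI system. If* (ii) *fails, then* (i) *fails for a graph $G$ whose Schrijver system contains* (1.1).

PROOF. *Suppose that* (ii) *holds.* Write $P=P(G,b)$ in the form of Theorem 2.3. A vertex of (3.1) which is not a vertex of $P$ is the point where an edge of $P$ crosses the new hyperplane. One end $x$ of this edge has $x(EH)=b(VH)/2$. Let $d$ be the primitive integer vector pointing from $x$ along the edge. Then $x+d\in P$ and $t=-d(EH)\ge1$. It suffices to show that $t=1$, for then the crossing point is $x+d$.

The restriction of $x$ to $H$ is a perfect $b$-matching. Let $L$ be the set of edges occurring in its pieces. Let $C$ be the cone generated by $P-x$. We first show:

(3.2) *If $y$ is an integer vector with $\deg y=b$, and $y_e\ge0$ for all $e\notin L$, then $y-x\in C$.*

We need only check the inequalities that are tight at $x$. No inequality $x_e\ge0$ with $e\in L$ is tight. If $b(S)$ is odd and $x(\delta(S))=1$, then $\delta(S)$ misses $L$, because the pieces are 2-edge-connected. So $y(\delta(S))$ is nonnegative. It is also odd, and hence at least 1. This proves (3.2).

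Edges and half-edges outside $EH$ that meet $VH$ have $x_e=0$, and therefore $d_e\ge0$. Delete $EH$, shrink $VH$ to one node, and attach to that node a new half-edge with value $-2t$. This turns $d$ into a vector with degree zero everywhere. In the decomposition of Lemma 2.4, some term, or the sum of two terms, has value $-2$ on the new half-edge.

Regard this vector as a vector $d'$ on $G$ which vanishes on $EH$. Each $d'_e$ lies between $0$ and $d_e$, and $\deg d'=\chi_u+\chi_v$ for some $u,v\in VH$, possibly equal.

Let $B$ be the set of bridges of $x$ in $H$ that separate $u$ from $v$. The degree vector of $d'-\chi_B$ has even sum on each piece. In a connected nonbipartite graph, every integer vector with even sum is the degree vector of an integer vector on the edges: alternating signs along an odd walk from $p$ to $q$ produce $\chi_p+\chi_q$. By (ii) we can therefore alter $d'-\chi_B$ on $L$ to obtain an integer vector $d^*$ with $\deg d^*=0$. Summing degrees over $VH$ gives $d^*(EH)=-1$.

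Both $x+d^*$ and $x+d-d^*$ are nonnegative outside $L$. Indeed, outside $EH$ their coordinates lie between those of $x$ and $x+d$. On $EH-L$ we have $d^*=-\chi_B$, and $x_e=1$ on $B$. By (3.2), both $d^*$ and $d-d^*$ belong to $C$. Since $d$ spans an extreme ray of $C$ and is primitive, $d^*$ is an integer multiple of $d$. Hence $t=1$, which proves (i).

The sections of $P$ at $x(EH)=b(VH)/2-1$ and at $x(EH)=b(VH)/2$ are faces of (3.1) and of $P$ respectively. So Lemma 2.5 gives the statement about TDI systems.

*Suppose now that a perfect $b$-matching $x$ of $H$ violates* (ii). In each case below we choose two distinct edges $e=u_1u_2$ and $f=v_1v_2$ of the multigraph $x$. They may be copies of one edge of $H$. Let $G$ be $H$ with links $u_1v_1$ and $u_2v_2$ added, and denote the values of the links by $g_1,g_2$. Note that $VH\in\mathscr S$.

The graph $G$ has a perfect $b$-matching equal to $x$ on $H$, with $g_1=g_2=0$. It has another equal to $x-\chi_e-\chi_f$ on $H$, with $g_1=g_2=1$. Let $F$ be the smallest face of $P(G,b)$ containing both. Every $y\in F$ has $\deg y=b$, vanishes on the edges of $H$ where $x$ does, and satisfies
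$$y(EH)=b(VH)/2-g_1-g_2 .$$
We shall show that $g_1+g_2$ is even for every integer $y\in F$. Then $F\cap\{g_1+g_2=1\}$ is a nonempty face of (3.1) without integer points.

*Case 1: $x$ is disconnected.* Choose $e$ in a component with node set $U$, and $f$ in another component. Then $g_1+g_2=y(\delta(U))\equiv b(U)\equiv0\pmod 2$.

In the remaining cases $x$ is connected and has a bipartite piece $K$. For each bridge $h$ meeting $K$, let $S_h\subseteq VH$ be the side of $h$ not containing $K$. Then $b(S_h)$ is odd. With the choices below, $y(\delta(S_h))\ge1$ is tight at both of our perfect $b$-matchings, and hence on $F$.

*Case 2: $K$ has at least two nodes.* Choose $e$ and $f$ in $K$, with $u_1,v_1$ in the same colour class. On $F$ we have $y_h=1$ for each bridge $h$ meeting $K$. Comparing the degree sums of the two colour classes gives $g_1=g_2$.

*Case 3: $K$ is a single node $z$.* Since $b_z\ge2$, we can choose two bridges $e,f$ at $z$, with $u_1=v_1=z$. On $F$ we have $y_e+g_2=y_f+g_2=1$, and $y_h=1$ for the other bridges at $z$. The degree equation at $z$ gives $2g_1+y_e+y_f=2$. Again $g_1=g_2$. ∎

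For example, every $b$-bicritical odd circuit satisfies (ii), while $K_4$ with $b\equiv2$ does not. However, $K_4$ with $b=(2,4,6,10)$ does. Its perfect $b$-matchings are connected because the $b_v$ are distinct, bridgeless because the $b_v$ are even, and nonbipartite because no subset of the $b_v$ sums to 11.

REMARK 3.2. Inequalities which can be lowered separately cannot always be lowered together. Take the pentagon $12345$ with the chord $13$ and $b\equiv2$. Bound the pentagon by 4 and the triangle $123$ by 2. This excludes both perfect 2-matchings, so integer points have size at most 4. Yet the point $x_{12}=x_{23}=3/4$, $x_{13}=x_{15}=x_{34}=1/2$, $x_{45}=3/2$ satisfies the constraints and has size $9/2$.

**4. Bounds on triangles.** The difficulty in Remark 3.2 does not occur among triangles. Let $\mathscr T$ be a family of triangles of $G$, no two of which share more than one edge. If $G$ is simple, every family has this property. Given integers $\rho_T$, put
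$$Q=P(G,b,c)\cap\{x:\ x(T)\le\rho_T\ \ \forall T\in\mathscr T\}. \tag{4.1}$$

THEOREM 4.1. *If $\rho_T\ge\theta(T)$ for all $T\in\mathscr T$, then $Q$ is integral. Moreover, adding the triangle bounds to any TDI defining system for $P(G,b,c)$ gives a TDI system.*

PROOF. We prove integrality with $P(G,b,c)$ replaced by any polytope $P$ of Theorem 2.3, using induction on $|\mathscr T|$. Let $x$ be a vertex of $Q$. If no triangle bound is tight at $x$, then $x$ is a vertex of $P$ and is integral.

Suppose then that $x(T)=\rho_T=\rho$. Call the nodes of $T$ $1,2,3$, and let $e_k$ be its edge opposite $k$. For a vector $y$, let $o_k(y)$ be the contribution of the edges outside $T$, including half-edges, to the degree of $k$. Put $\lambda=b_1+b_2+b_3-2\rho$. The degree equations give
$$o_1(x)+o_2(x)+o_3(x)=\lambda,\qquad x_{e_k}=\rho-b_k+o_k(x). \tag{4.2}$$
Thus $\lambda\ge0$. Also $\lambda\le b_k$ for each $k$, since $\rho$ is at least each of the other two degree bounds.

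Form $G'$ by deleting $T$ and identifying $1,2,3$ to a single node with degree bound $\lambda$. Let $\mathscr T'$ consist of the members of $\mathscr T$ having at most one node in $VT$. These are triangles of $G'$. Their thresholds have not increased, because $\lambda\le b_k$.

The restriction $x'$ of $x$ satisfies the degree equations of $G'$. Since $\lambda\equiv b(VT)\pmod2$, each blossom inequality of $G'$ is also one of $G$. So $x'$ lies in the polytope $Q'$ determined by $G'$ and $\mathscr T'$. By induction, $x'$ is a convex combination of integer points of $Q'$.

Extend any integer point $y$ of $Q'$ to $G$ by setting $y_{e_k}=\rho-b_k+o_k(y)$. We check that the extension lies in $Q$. The numbers $o_k(y)$ are nonnegative and sum to $\lambda$. Hence $y(T)=\rho$, and the degree of $k$ is $\rho-y_{e_k}+o_k(y)=b_k$. For $\{i,j,k\}=\{1,2,3\}$, the hypothesis $\rho\ge\theta(T)$ gives
$$0\le\rho-b_k\le y_{e_k}\le\rho-b_k+\lambda=b_i+b_j-\rho\le c_{e_k}.$$

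It remains to check a triangle $T'\in\mathscr T-\{T\}$ with at least two nodes in $VT$. If $T'\cap T=\emptyset$, each edge of $T'$ contributes to some $o_k(y)$. Thus $y(T')\le\lambda\le b_k\le\rho_{T'}$ for any common node $k$. Otherwise we may assume $T'\cap T=\{e_3\}$. The other two edges of $T'$ meet nodes 1 and 2 respectively, so
$$y(T')\le\rho-b_3+o_3(y)+o_1(y)+o_2(y)=b_1+b_2-\rho\le b_1\le\rho_{T'} .$$

The extension map is affine, and by (4.2) it sends $x'$ to $x$. So $x$ is a convex combination of integer points of $Q$, and is therefore integral.

For total dual integrality, add the bounds one at a time. Let $R$ be the polytope obtained just before the bound on $T$ is added. By the first part, $R$ and its intersections with $x(T)\le\rho_T$ and with $x(T)\le\rho_T+1$ are integral. The two sections in Lemma 2.5 are faces of these intersections, so that lemma applies. ∎

Call a $b$-matching *triangle-free* if there is no triangle whose three edges have positive values and by themselves saturate its three nodes. The degree equations on a triangle have the unique solution $x_{e_k}=b(VT)/2-b_k$. So a triangle can be saturated in this way exactly when $b(VT)$ is even and $b(VT)/2-1\ge\max_k b_k$. This is also the condition for it to be $b$-bicritical.

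COROLLARY 4.2. *For a simple graph $G$ and arbitrary $b$, the convex hull of the triangle-free $b$-matchings has the TDI defining system consisting of* (2.1) *and $x(T)\le b(VT)/2-1$ for all $b$-bicritical triangles $T$.*

We next show that the threshold cannot be improved for any values of $b$ and $c$. A bound of zero merely selects a face, and a bound that no $(b,c)$-matching violates has no effect, so these two cases must be excluded.

THEOREM 4.3. *Let $b$ and $c$ be given on a triangle $T$, and let $\rho$ be an integer with $1\le\rho<\theta(T)$. Suppose that $T$ has a $(b,c)$-matching of size $\rho+1$. Then $T,b,c$ can be extended to a simple graph $G$ for which $P(G,b,c)\cap\{x(T)\le\rho\}$ is not integral.*

PROOF. We first find a $(b,c)$-matching $x$ of $T$, of size $\rho+1$, in which one edge is at zero or at capacity and the other two have total value at least 2.

Suppose that $\rho<b_k$ for some $k$, say $k=1$. Choose $x$ of size $\rho+1$ with $x_{e_1}$ minimum. If $x_{e_1}=0$ we are done. Otherwise node 1 has degree at most $\rho<b_1$. Moving a unit from $e_1$ to another edge raises only the degree of node 1. So both $e_2$ and $e_3$ are at capacity, and $x_{e_1}+x_{e_3}\ge2$, as required.

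Suppose instead that $\rho\ge b_k$ for all $k$. Then we may assume $c_{e_1}<b_2+b_3-\rho$. Choose $x$ of size $\rho+1$ with $x_{e_1}$ maximum. Each edge has $x_{e_k}\ge\rho+1-b_k\ge1$. If $x_{e_1}<c_{e_1}$, the degrees of nodes 2 and 3 sum to $\rho+1+x_{e_1}<b_2+b_3$. One of them, say node 2, is then unsaturated, and a unit can be moved from $e_2$ to $e_1$. Hence $e_1$ is at capacity, as required.

Renumber so that $x_{e_1}\in\{0,c_{e_1}\}$ and $x_{e_2}+x_{e_3}\ge2$. Choose two edges $1u$ and $1v$ of the multigraph $x$, where $u=v$ is possible. Add links $11$ and $uv$, with values $g_1,g_2$. At each node of $T$ not saturated by $x$, attach by an uncapacitated edge a pendent node whose degree bound is the missing amount.

Then $x$ extends to a perfect $(b,c)$-matching with $g_1=g_2=0$, and $x-\chi_{1u}-\chi_{1v}$ extends to one with $g_1=g_2=1$. On the smallest face containing both, $e_1$ and the pendent edges have constant values. The degree equation at node 1 therefore gives $y(T)=\rho+1-2g_1$ on this face. Its section $y(T)=\rho$ is a nonempty face of the smaller polytope and contains no integer point. ∎

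REMARK 4.4. Blossom inequalities can be separated in polynomial time (Padberg and Rao [9]), and the triangle bounds can be checked one by one. By the ellipsoid method [6], a maximum weight $(b,c)$-matching subject to the bounds of Theorem 4.1 can thus be found in polynomial time, with all numbers in binary. The same holds for perfect $(b,c)$-matchings, which span a face.

**5. Minimal systems with triangle bounds.** Throughout this section $G$ is simple, $c\equiv\infty$, and $\rho_T\ge\theta(T)$ for all $T\in\mathscr T$. We call the integer points of $Q$ *feasible*, and rank refers to the feasible $b$-matchings.

Put $\lambda_T=b(VT)-2\rho_T$. A bound with $\lambda_T\le1$ is valid for $P(G,b)$ and may be dropped. So we assume
$$2\le\lambda_T\le b_v\le\rho_T\qquad(T\in\mathscr T,\ v\in VT). \tag{5.1}$$
Any two edges of a triangle share a node. This gives the following fact, which we use repeatedly.

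(5.2) *A $b$-matching that vanishes on some edge of $T$ satisfies $x(T)\le\rho_T$.*

A triangle $T\in\mathscr T$ in $G[S]$ is *pendent* if exactly two of its nodes have degree two in $G[S]$. Its third node is the *root*. A connected graph is a *cluster* if each of its blocks is a member of $\mathscr T$.

For $S\in\mathscr S$, put $k=1$ if $b(S)$ is odd and $k=2$ if $b(S)$ is even. We say that $S$ *survives* if the following conditions hold.

(S1) For each $v\in S$, the graph $G[S]$ has a feasible $b$-matching $x^v$ with degree vector $b-k\chi_v$.

(S2) Each pendent triangle $T$ of $G[S]$, with root $v$, has $b_v\ge\lambda_T+k$.

(S3) If $G[S]$ is a cluster, the sum of $\rho_T$ over its blocks exceeds $\lfloor b(S)/2\rfloor$.

LEMMA 5.1. *A set $S\in\mathscr S$ survives if and only if $\gamma(S)$ is nonseparable and has rank $\lfloor b(S)/2\rfloor$.*

PROOF. We may assume $G=G[S]$. Write $r=r(EG)$. A *cover* of an edge set is a collection of stars $\delta(v)$, triangles $T\in\mathscr T$ and node sets $K$ whose edges include the given ones. The edges of $K$ are those of $\gamma(K)$, and we discard members without edges. The three kinds of member *cost* $b_v$, $\rho_T$ and $\lfloor b(K)/2\rfloor$ respectively. By the total dual integrality in Theorem 4.1, the rank of an edge set is the least cost of a cover.

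*Suppose that $EG$ is nonseparable and $r=\lfloor b(S)/2\rfloor$.* In a cover of $EG$ of cost at most $r$, every member must then contain all of $EG$. No star does, since $G$ is nonbipartite. No triangle does, since $\lambda_T\ge2$ would make $r$ too small. So the only such cover is $\{S\}$. This proves (S3).

Let $T$ be pendent with root $v$. Cover $EG$ by $T$ and the set $S-(VT-\{v\})$. The cost is $\lfloor(b(S)+b_v-\lambda_T)/2\rfloor$, and this must exceed $r$. This proves (S2).

Suppose that (S1) fails at $v$, and put $b'=b-k\chi_v$. Every feasible $b'$-matching has size at most $b'(S)/2-1=r-k$. Thresholds do not increase when $b$ is replaced by $b'$, so there is a cover of $b'$-cost at most $r-k$. If $b'_v=0$, we obtain it from a cover of $G-v$ by adding the star at $v$.

If this cover contains the star at $v$, delete $v$ from all its node sets. The $b$-cost is then at most $r$, a contradiction. Otherwise $b'_v\ge1$, and we replace the node sets containing $v$ by their union. This does not raise the $b'$-cost, because $\lfloor p/2\rfloor+\lfloor q/2\rfloor\ge\lfloor(p+q-1)/2\rfloor$. Now the $b$-cost is at most $r-k+1\le r$, so the cover is $\{S\}$. But $\{S\}$ has $b'$-cost $r-k+1$, again a contradiction. This proves (S1).

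*Conversely, suppose that $S$ survives.* Put $\eta=b(S)-2r$. By (S1), $\eta=1$ if $k=1$, and $\eta\in\{0,2\}$ if $k=2$. Assume, for a contradiction, that $\eta=2$ or that $EG$ is separable. Then some cover of cost $r$ does not use the node set $S$. In the separable case, it is obtained by combining cheapest covers of the two parts.

The slacks of the members of this cover at $x^v$ sum to at most $r-x^v(EG)\le k-1$. The star at $v$ has slack $k$. So the cover contains no star.

Let $K_1,\dots,K_m$ be the node sets of its members. Let $\lambda_i$ be $b(K_i)$ minus twice the cost of the $i$th member. Thus $\lambda_i\in\{0,1\}$ for a node set and $\lambda_i=\lambda_T$ for a triangle $T$. In both cases $\lambda_i\le b_v$ for all $v\in K_i$.

Since $G$ is connected, we can order the members so that $\lambda_1$ is least and each $O_i=K_i\cap(K_1\cup\dots\cup K_{i-1})$, $i\ge2$, is nonempty. Counting $b(S)$ gives
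$$\lambda_1-\eta=\sum_{i=2}^m\big(b(O_i)-\lambda_i\big),\qquad\text{where}\quad b(O_i)-\lambda_i\ge(|O_i|-1)\lambda_i\ge0. \tag{5.3}$$

*Case 1: $\lambda_1\le1$.* Then $m\ge2$, and the sum in (5.3) is at most $k-1$. If $k=1$, all $\lambda_i\ge\lambda_1\ge\eta=1$. If $k=2$, all $b_v\ge2$. In either case $|O_m|\ge2$ would make the last term at least $k$. So $O_m$ is a single node $v$. It separates $K_m-\{v\}$ from the nonempty set $S-K_m$, and $b_v\le\lambda_m+k-1$.

If the last member is a triangle, this contradicts (S2). If it is a node set and $k=1$, then $v$ is a cutnode with $b_v=1$, contrary to $S\in\mathscr S$. If it is a node set and $k=2$, then $b_v=2$ and $b(K_m)$ is odd. But then $x^v$ restricts to a perfect $b$-matching on $K_m-\{v\}$, whose degree sum is odd. This is impossible.

*Case 2: $\lambda_1\ge2$.* All members are triangles. If every $O_i$ is a single node, then $G$ is a cluster violating (S3). Otherwise (5.3) forces $\eta=0$ and $\sum_i(|O_i|-1)=1$. The incidence graph between members and nodes is then connected and has exactly one circuit.

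Orient this incidence graph so that all outdegrees are one. This assigns each node of $S$ to a triangle containing it, with two nodes assigned to each triangle. Since $b(S)=2\sum\rho_T$, it follows from (5.1) that $b_v=\rho_T$ whenever $v$ is assigned to $T$.

Suppose that some member $T$ has two nodes lying in no other member. Then $T$ is pendent, and these two nodes are assigned to it. So its root $v$ has $b_v=\lambda_T$, contrary to (S2).

Hence every member has at least two shared nodes. Deleting the unshared nodes from the incidence graph therefore leaves just its circuit. Each triangle thus has exactly one unshared node, and is assigned that node and one shared node. The unshared nodes form a stable set $U$ with $b(U)=b(S-U)$. Any $b$-matching that saturates $U$ then saturates $S-U$, which contradicts (S1). ∎

To show that the odd survivors induce facets, we need an augmentation property.

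LEMMA 5.2. *If a vertex $y$ of $Q$ does not have maximum size, then there is a feasible $b$-matching with degree vector $\deg y+\chi_u+\chi_{u'}$ for some nodes $u,u'$, possibly equal.*

PROOF. Work with extended graphs, as in the proof of Theorem 4.1. Let $d$ be the primitive integer direction of an edge of $Q$, pointing away from its end $y$. We claim that the absolute values of $d$ on the half-edges sum to at most 2. We use induction on $|\mathscr T|$.

Suppose that the bound on some $T$ is tight along the whole edge. The proof of Theorem 4.1 gives an affine bijection between the face $x(T)=\rho_T$ of $Q$ and the polytope $Q'$. It preserves integer points and the values on half-edges, so induction applies.

Otherwise $Q$ and $P$ coincide near the midpoint of the edge, which is therefore contained in an edge of $P$. Decompose $d$ by Lemma 2.4. For each term $d^i$, both $y+d^i$ and $y+d-d^i$ lie in $P$, and their midpoint lies on this edge of $P$. So $d^i$ is a multiple of $d$. Since $d$ is primitive there is only one nonzero term, and the claim follows.

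Now choose an edge at $y$ along which the size increases. The values of $d$ on the half-edges sum to at most $-2$. By the claim, $y+d$ has the required degrees. ∎

LEMMA 5.3. *If $S$ survives and $b(S)$ is odd, then $x(\gamma(S))\le\lfloor b(S)/2\rfloor$ induces a facet of $Q$.*

PROOF. First let $G=G[S]$. Let $F$ be the face in question, and let $\bar x$ be a relative interior point of $F$. Call an inequality *tight* if it is tight at $\bar x$, and hence on all of $F$. Since each $x^v$ lies in $F$, no degree inequality is tight.

*No set $K\ne S$ with $\gamma(K)\ne\emptyset$ is tight.* Suppose that $K$ is. Taking $x^v$ with $v\in K$ shows that $b(K)$ is odd and $x^v(\delta(K))=0$. So the graph $G-\gamma(K)$ has feasible $b$-matchings that saturate $S-K$ and have degree zero on $K$. They span a face of its polytope. Let $y$ be a vertex of that face.

By Lemma 5.1, $EG$ is nonseparable, so
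$$r(EG-\gamma(K))>r(EG)-r(\gamma(K))=b(S-K)/2 .$$
Thus $y$ does not have maximum size in $G-\gamma(K)$. Lemma 5.2 gives a feasible $y'$ in that graph which saturates $S-K$ and has degrees $\chi_u+\chi_{u'}$ on $K$.

Restrict $x^u$ to $\gamma(K)$ and remove one unit from an edge at $u'$, using the edge $uu'$ if it has positive value. Such a unit exists, since $b_u\ge2$ when $u=u'$. Call the result $z$. Then $y'+z$ is a $b$-matching of size $\lfloor b(S)/2\rfloor$.

A triangle bound violated by $y'+z$ would involve edges both inside and outside $\gamma(K)$, and by (5.2) all three edges would be positive. The triangle would then consist of $uu'$ and two edges of value 1. But in that case $z_{uu'}\le b_u-2$, so the bound holds. Hence $y'+z\in F$. Its value on $\gamma(K)$ is $\lfloor b(K)/2\rfloor-1$, contradicting the tightness of $K$.

*No triangle bound or nonnegativity constraint is tight.* If two triangles $T,T'$ share an edge $uv$, then
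$$x^u(T)+x^u(T')\le b_u+b_v-1<\rho_T+\rho_{T'} .$$
So tight triangles are edge-disjoint. If they covered $EG$, they would form a cover of cost $r(EG)$ other than $\{S\}$, which the proof of Lemma 5.1 excludes. Hence some edge $f$ lies in no tight triangle.

For any edge $e$ with $\bar x_e>0$, the point $\bar x+\varepsilon(\chi_f-\chi_e)$ now lies in $F$ for small $\varepsilon>0$. Choosing $e$ in a tight triangle gives a contradiction, so there is no tight triangle. Then $f$ may be any edge, and so no inequality $x_f\ge0$ is tight. Only the inequality for $S$ remains, and $F$ is a facet.

For general $G$, each edge $f\notin\gamma(S)$ has at most one end in $S$. Let $v$ be that end, or any node of $S$ if there is none. By (5.2), $x^v+\chi_f$ is feasible, and it lies in $F$. These points supply the remaining dimensions. ∎

Let $V^*$ be obtained from $V''$ by removing each node $v$ of degree two that lies in a triangle $T\in\mathscr T$ with $\rho_T=b_v$. We can now describe both minimal systems, with repeated inequalities listed once.

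THEOREM 5.4. *Let $G$ be simple, let $c\equiv\infty$, and let* (5.1) *hold. Up to positive scalar multiples, the minimal defining system for $Q$ is*
$$\begin{aligned}
x_e&\ge0&&\forall e\in EG,\\
x(\delta(v))&\le b_v&&\forall v\in V^*,\\
x(T)&\le\rho_T&&\forall T\in\mathscr T,\\
x(\gamma(S))&\le\lfloor b(S)/2\rfloor&&\text{for each surviving }S\in\mathscr S\text{ with }b(S)\text{ odd}.
\end{aligned} \tag{5.4}$$
*The Schrijver system for $Q$ is* (5.4) *together with*
$$x(\gamma(S))\le b(S)/2\quad\text{for each surviving }S\in\mathscr S\text{ with }b(S)\text{ even}. \tag{5.5}$$

PROOF. By Theorem 4.1, system (2.1) together with the triangle bounds is TDI. It therefore contains the Schrijver system. If $v\in V''-V^*$, then $\delta(v)$ is not closed. By Lemmas 2.2 and 5.1, these nodes and the sets that do not survive contribute nothing. So the Schrijver system is contained in (5.4) and (5.5).

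Let $S$ be as in (5.5). By Lemma 5.1, $\gamma(S)$ is nonseparable and has rank $b(S)/2$. Adding an edge with no end in $S$ clearly raises the rank. If $f\in\delta(S)$ has the end $v\in S$, then its other end has degree bound at least 2. By (5.2), $x^v+2\chi_f$ is feasible, and it has size $b(S)/2+1$. So $\gamma(S)$ is closed, and its inequality belongs to the Schrijver system. It does not induce a facet, being half the sum of the inequalities $x(\delta(v)\cap\gamma(S))\le b_v$, $v\in S$, none of which is parallel to it.

It remains to show that every member of (5.4) induces a facet. This is clear for nonnegativity, and Lemma 5.3 deals with the sets $S$.

Let $T\in\mathscr T$. For each $v\in VT$, formula (4.2) gives a $b$-matching $z^v$ of $T$ of size $\rho_T$ with degree vector $b-\lambda_T\chi_v$ on $VT$. These three vectors are affinely independent. For $f\notin T$, let $v$ be the end of $f$ in $VT$, or any node of $VT$ if there is none. By (5.2), $z^v+\chi_f$ is feasible. This gives $|EG|$ affinely independent feasible points with $x(T)=\rho_T$.

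Finally, let $v\in V^*$. Either $b(N(v))>b_v$ or $\delta(v)$ is a single edge. So the $b$-matchings of size $b_v$ supported on $\delta(v)$ span an affine space of dimension $|\delta(v)|-1$. They are feasible by (5.2). For each $f\notin\delta(v)$, the definition of $V''$ lets us choose one of them, $x$, such that $x+\chi_f$ is a $b$-matching.

By (5.2), the only bound that $x+\chi_f$ can violate is that of a triangle $T$ formed by $f$ and $v$, and this requires $\rho_T=b_v$. In that case $v$ has a neighbour outside $T$, since $v\in V^*$. We can then choose $x$ to be positive on the edge to that neighbour, and the bound holds. Thus the degree inequality at $v$ induces a facet. ∎

When $\mathscr T=\emptyset$, every member of $\mathscr S$ survives and we recover Theorem 2.1. When $b\equiv\rho\equiv2$ and $\mathscr T$ contains all triangles, (S1) is triangle-free-bicriticality, (S2) excludes all pendent triangles, and (S3) excludes in addition only the triangle itself. This gives Theorems 5.2 and 5.3 of [3].

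REMARK 5.5. Membership of $\mathscr S$ and condition (S1) can be tested with $O(|S|)$ applications of the algorithm in Remark 4.4. Conditions (S2) and (S3) can be read from the blocks of $G[S]$. So one can decide in polynomial time whether a given inequality belongs to either system of Theorem 5.4.

**References**

[1] Aráoz, J., Cunningham, W. H., Edmonds, J. and Green-Krótki, J. (1983). Reductions to 1-Matching Polyhedra. *Networks* **13** 455–473.

[2] Cook, W. (1983). A Minimal Totally Dual Integral Defining System for the b-Matching Polyhedron. *SIAM J. Algebraic Discrete Methods* **4** 212–220.

[3] Cook, W. and Pulleyblank, W. R. (1987). Linear Systems for Constrained Matching Problems. *Math. Oper. Res.* **12** 97–120.

[4] Cornuéjols, G. and Pulleyblank, W. R. (1980). A Matching Problem with Side Conditions. *Discrete Math.* **29** 135–159.

[5] Edmonds, J. and Johnson, E. L. (1970). Matching: A Well-Solved Class of Integer Linear Programs. In *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 89–92.

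[6] Grötschel, M., Lovász, L. and Schrijver, A. (1981). The Ellipsoid Method and Its Consequences in Combinatorial Optimization. *Combinatorica* **1** 169–197.

[7] Hartvigsen, D. and Li, Y. (2013). Polyhedron of Triangle-Free Simple 2-Matchings in Subcubic Graphs. *Math. Programming* **138** 43–82.

[8] Kobayashi, Y. (2022). Weighted Triangle-Free 2-Matching Problem with Edge-Disjoint Forbidden Triangles. *Math. Programming* **192** 675–702. arXiv:1911.06436.

[9] Padberg, M. W. and Rao, M. R. (1982). Odd Minimum Cut-Sets and b-Matchings. *Math. Oper. Res.* **7** 67–80.

[10] Pap, G. (2009). Weighted Restricted 2-Matching. *Math. Programming* **119** 305–329.

[11] Pulleyblank, W. R. (1973). Faces of Matching Polyhedra. Ph.D. Thesis, University of Waterloo.

[12] Pulleyblank, W. R. (1981). Total Dual Integrality and b-Matchings. *Oper. Res. Lett.* **1** 28–30.

[13] Schrijver, A. (1981). On Total Dual Integrality. *Linear Algebra Appl.* **38** 27–32.

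[14] Schrijver, A. (1983). Short Proofs on the Matching Polyhedron. *J. Combin. Theory Ser. B* **34** 104–108.

[15] Takazawa, K. (2017). Excluded t-Factors in Bipartite Graphs: Unified Framework for Nonbipartite Matchings, Restricted 2-Matchings, and Matroids. arXiv:1708.00582.

[16] Weighted Triangle-Free 2-Matchings (2026). Preprint, arXiv:2612.28292.
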